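# Why Zooming Beats Tiling, and How Few Tokens It Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A drawing, a shelf or a screenshot shows objects of many kinds, and a question usually concerns one of them. The vision encoder of a vision-language model (VLM) typically turns each view into tokens without knowing which. Shi, Gan and Jiang (2026) price the search at the cost of seeing every object, and extend this price to zoom agents under an assumption on recognition. We determine the price without that assumption, over all agents and all encoders that compress the native pixels of a view. With $K$ kinds on a large image, in units of the length of the answer, tiling costs $\Theta(K)$, a pyramid with $m$ scales costs $\Theta(K^{1/m})$, and a full pyramid costs $\Theta(\log K)$. Zooming thus brings an encoder that never sees the question within a logarithm of one that does. Coarse-to-fine search costs $K^{1/2\pm o(1)}$, however deep its tree. The upper bounds find every instance in every image. The lower bounds hold for adaptive, randomized agents that find only half the instances in a random image. The results are information-theoretic: our construction needs images of size quasi-polynomial in $K$ for the factor $\log K$, and of polynomial size for the factor $K^\varepsilon$.

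## 1 Introduction

A VLM reads a large image through views, and every view costs tokens. Shi et al. (2026) describe a view by $S$, the number of tokens an object spans per side. If recognition needs $S_0$, then tiling an image with room for $n$ objects costs about $nS_0^2$ tokens. They give a bound of the same form for zoom agents, provided that, after any history, a view at small $S$ reacts only weakly to a target. They also give a second, much smaller bound: the number of bits $L_{\mathrm{bit}}$ needed to write down the targets' positions.

The first bound charges for every object in the image, and the second only for the objects asked about. Which is right for the best possible model decides whether a zoom agent merely tiles the image for itself or can do something fundamentally cheaper.

**The answer in short.** The second bound is right, up to a logarithm that cannot be removed. An agent can locate every instance of any requested kind while it sees only an $O(1/K)$ fraction of a random image in full detail. It learns about the rest from coarse views, which become readable once it has seen fine views of *other* places.

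**An example.** Take two tiles $A$ and $B$ and two kinds. Let $A_q$ and $B_q$ list the positions of kind $q$ in each tile, padded to equal length. The view of a tile holds both of its lists, and the overview holds the bitwise sum $A_2\oplus B_1$. An agent looking for kind 1 reads the overview and tile $A$, subtracts $A_2$, and obtains $B_1$. An agent looking for kind 2 does the same with tile $B$. Each reads three lists where tiling reads four. We amplify this saving to a factor $K/\log K$.

> **Three findings.**
> **(1) What zooming is worth.** Each added scale takes a further root of the overhead: $K$, $K^{1/2}$, $K^{1/3}$, and so on, down to $\log K$ (Section 4).
> **(2) What better models cannot change.** No encoder and no agent improves these orders (Section 5.1).
> **(3) How an agent must zoom.** It must open fine views whose parents it has not opened, and small views must be cheap. Tree search and fixed token grids each lose most of the gain (Sections 5.2 and 5.3).

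**Contributions.** We give a recursive encoder with a cost guarantee on every image, and matching lower bounds for arbitrary encoders. We also separate free zooming from coarse-to-fine search, with an exponential gap between their overheads.

## 2 Related work

**Splitting and zooming.** The closest work is Shi et al. (2026), from which we take the task and both reference costs. Their Proposition 3 is conditional on graded recognition, and our results do not contradict it (Section 4.2). V\* (Wu and Xie, 2024), ZoomEye (Shen et al., 2024) and GeoDIVE (Iqbal et al., 2026) search a tree of views from the top. Blanchard and Geman (2005) give conditions under which coarse-to-fine testing is optimal for a given family of independent tests. Here the content of the views is optimized too, and coarse-to-fine search is far from optimal.

**Token compression.** Encoders can compress an image to several lengths without the question (Cai et al., 2024; Zhang et al., 2026), or condition their tokens on it (Balaji et al., 2026). We bound what the second approach can save over the first when the model may zoom.

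**Coded caching.** The example above is the coded caching idea of Maddah-Ali and Niesen (2014), with opened tiles in place of caches. Lemma 1 is a placement delivery array (Yan et al., 2017). Such arrays correspond to families of induced matchings (Shanmugam et al., 2017; Shangguan et al., 2018), and our construction follows the use of nearly orthogonal vectors and distance thresholds by Fischer et al. (2002) and Alon et al. (2012). We use the lemma as a tool and prove it for completeness. Hierarchical coded caching (Karamchandani et al., 2016) stacks layers of caches. Our recursion treats each coded message as a new image and codes it again.

**Function inversion.** An overview resembles the advice in function inversion (Hellman, 1980; Fiat and Naor, 1999). Lemma 2 is a bound of the type of Yao (1990), proved by the multi-instance method (see Chung et al., 2020). Kuszmaul and Kuszmaul (2026) match Yao's bound for very small query times.

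## 3 Setting

**Images and questions.** An image $X$ is a square array of $n$ cells, where $n$ is a power of four. Each cell is blank or holds one object of a kind in $[K]=\{1,\dots,K\}$. A question is a kind $q$. Its answer is the set $Y_q$ of cells of that kind, and $n_q=|Y_q|$.

**Views and encoders.** An *encoder* is a finite family of views. A view $v$ has a region $V_v$, a length $B_v\ge1$, and an arbitrary function from the contents of $V_v$ to a *code* of $B_v$ bits. The code depends neither on the question nor on cells outside the region. The *density* of the view is $B_v/|V_v|$. At $b$ bits per token the density is $bS^2$, so a cost in bits divided by $b$ is a cost in tokens.

**Pyramids.** Fix a constant $\Delta\ge4/3$. An encoder is a *pyramid* if, for every $\rho$, its views of density at most $\rho$ have total length at most $\Delta\rho n$. One tiling per scale, with $S$ doubling between scales, satisfies this with $\Delta=4/3$. Bounded overlap changes only the constant. Some such condition is needed, since an agent offered $K$ nearly identical crops could tell the encoder the question by its choice of crop.

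**Agents.** An agent receives $q$, reads views adaptively, possibly at random, and reports a set $\hat Y$ of cells. Its computation is free. It pays the full length of every view it reads.

An agent is *coarse-to-fine* if the views form a rooted forest and it reads a view only after the view's parent. In the forest, each region lies inside its parent's, and the regions of siblings, and of distinct roots, are disjoint. Depths, shapes and densities are unrestricted.

**Success and overhead.** In the *random instance*, the kinds of all cells and the question are independent and uniform on $[K]$. An agent *succeeds* if
$$\mathbb E|\hat Y\cap Y_q|\ge \frac n{2K}\qquad\text{and}\qquad \mathbb E|\hat Y|\le\frac{2n}K .$$
Its cost $C$ is the expected number of bits it reads. Its *overhead* is $C/L_{\mathrm{bit}}$, where $L_{\mathrm{bit}}=(n/K)\log_2K$. Up to a constant, $L_{\mathrm{bit}}$ is the entropy of the answer, which is what an encoder that knew $q$ would send.

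Throughout, $K$ is sufficiently large. Proofs are in Appendix A.

**Theorem 1 (The price of finding a kind).** *Fix $m\ge1$. There is a constant $c$ such that, for $n\ge\exp(c\ln^6K)$, the least overhead of a successful encoder and agent is as follows.*

| | Restriction | Least overhead |
|---|---|---|
| (a) | views chosen without knowing $q$, as in tiling | $\Theta(K)$ |
| (b) | pyramid with at most $m$ densities | $\Theta(K^{1/m})$ |
| (c) | pyramid | $\Theta(\log K)$ |
| (d) | coarse-to-fine agent | $\Omega(\sqrt K/\log K)$ and $O(\sqrt K)$ |

*The agents in the upper bounds report exactly $Y_q$ on every image. The lower bounds hold for every $n$.*

## 4 Why zooming beats tiling

An overview that is $R$ answers long can serve every question, if the agent also opens about a $1/R$ fraction of the tiles below it. The agent needs only one answer's worth of that overview. The same device can therefore deliver this part of the overview, and the step repeats.

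### 4.1 One overview for all questions

Give each tile a type $u$. A request $s$ opens the tiles whose types lie in a set $Z_s$. What it wants from any other type $u$ is added into the sum at address $\phi_s(u)$. Property (i) below says that all other terms of this sum come from opened tiles, so they can be subtracted.

**Lemma 1 (Shared sums).** *There is an absolute constant $C_0\ge2$ with the following property. Let $P\ge2$, $1\le R\le P$ and $d\ge C_0\ln P$ be integers, and let $U=\{0,1\}^d$. There are sets $Z_s\subseteq U$ and maps $\phi_s:U\setminus Z_s\to U\times[R]$, for $s\in[P]$, such that*

*(i) if $\phi_s(u)=\phi_{s'}(u')$ and $(s,u)\ne(s',u')$, then $u'\in Z_s$;*

*(ii) $|Z_s|\le\kappa|U|/R$, where $\kappa=3\exp\big(C_0(\ln^5P/d)^{1/4}\big)$.*

### 4.2 Repeating the step

The finest level is about $K$ answers long. Make each level $\beta$ times shorter than the one below. A level that is $R$ answers long is then opened on about a $\beta/R$ fraction of its area, so every level costs about $\beta$ answers.

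**Theorem 2 (A pyramid for every image).** *Let $\beta\in[4,K]$ be a power of four, $J=\lfloor\log_\beta K\rfloor$ and $P=4JK$. Let $d$ be an integer with $C_0\ln P\le d\le\lceil\ln^5P\rceil$, and let $\kappa$ be as in Lemma 1. For every $n$ above a threshold $2^{O(dJ)}$ there is a pyramid of $J+1$ tilings by squares, with density ratio $\beta$, and a deterministic agent with the following guarantee. On every image and every question, the agent reports exactly $Y_q$ after $J+1$ rounds and reads*
$$O\big(\kappa\beta J\,(n_q+n/K)\log K\big)\ \text{ bits}.$$

The kinds may be distributed unevenly or clustered in any way. Taking $\beta=4$ and $d=\lceil\ln^5P\rceil$ gives overhead $O(\log K)$.

**Why the recognition bound does not apply.** By Theorem 1(b) with $m=1$, a single scale needs $S_0^2=\Theta(\log K/b)$. One might insert this $S_0$ into the bound of Shi et al. and conclude that every agent needs about $nS_0^2$ tokens. The agent of Theorem 2 needs $K/\log K$ times fewer. Their hypothesis must hold after every history, and here the history is what makes a coarse view readable. A recognition threshold measured at one scale therefore does not bound the cost of an agent.

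### 4.3 Smaller images and other tasks

**Corollary 1.** *(a) For each $\varepsilon\in(0,1)$, overhead $O(K^\varepsilon)$ is attained once $n\ge K^{c/\varepsilon^5}$, for an absolute constant $c$.*

*(b) Suppose each cell carries at most $\eta$ items, each addressed to one of $K$ questions and holding a $p$-bit answer, such as a class or a transcription. Then Theorem 2 holds for reporting the $n_q$ items of question $q$, with cost $O\big(\kappa\beta J(n_q+\eta n/K)(p+\log K)\big)$.*

The two lowest levels alone give a statement about functions.

**Corollary 2 (Reporting preimages).** *For each $\varepsilon>0$ there is a $c$ such that the following holds for $n\ge K^c$ and every power of four $\beta\in[4,K]$. Every $f:[n]\to[K]$ has advice of $O(n\log K/\beta)$ bits with which all preimages of any $q$ are found using $O\big(K^\varepsilon\beta(|f^{-1}(q)|+n/K)\big)$ evaluations of $f$.*

By Lemma 2 below, the product of advice and evaluations is optimal on random functions up to a factor $K^\varepsilon\log K$, in the range of at most $n/100$ evaluations. With comparable advice, Hellman's method uses about $\beta^2$ evaluations per preimage. Dinur et al. (2026) also study reporting. We did not have their full text, and claim no priority over it for this corollary.

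## 5 What no encoder can improve

The lower bounds assume nothing about recognition. Their common idea is to ask one image several random questions and to charge the coarse views for every target found outside the area opened so far.

### 5.1 The roots and the logarithm are necessary

**Lemma 2 (Advice and probes).** *On the random instance, let an algorithm receive $q$ and advice $\sigma$ that depends on the image but not on $q$. It may probe cells to learn their kinds. Suppose that in expectation it probes at most $an$ cells, and at least $n/(2K)$ cells of kind $q$. Then*
$$H(\sigma)\ge\frac{n}{16aK}\ln\frac1{4ea}.$$

Apply the lemma with all views up to density $\rho$ as the advice. Over a wide range of $\rho$, the agent must then open a fraction of order $\log K/(K\rho)$ of the image at densities above $\rho$. Integrating $1/\rho$ gives the logarithm.

**Theorem 3 (Lower bounds for pyramids).** *A successful agent has cost*

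*(a) $\Omega(n\log K)$, on any encoder, if it chooses its views without knowing $q$;*

*(b) $\Omega(K^{1/m}L_{\mathrm{bit}}/\Delta)$ on a pyramid with at most $m$ densities, for fixed $m$;*

*(c) $\Omega(L_{\mathrm{bit}}\log K/\Delta)$ on any pyramid.*

### 5.2 Coarse-to-fine search stops at the square root

The agent of Theorem 2 often opens a view without opening its parent, because it has already decoded the part of the parent that it needs. This freedom is essential.

**Theorem 4 (Tree search).** *Every successful coarse-to-fine agent has cost at least $n/(100\sqrt K)$.*

Two levels already attain $O(n\log K/\sqrt K)$. All further depth is therefore worth at most a factor $O(\log K)$ to a tree search.

### 5.3 Fixed grids gain little

Some interfaces give every view the same number of tokens.

**Proposition 1 (Fixed grids).** *If the views are squares of the quadtree and all have the same length, every successful agent has cost at least $n/\big(800(1+\log_4n)\big)$.*

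At the smallest image sizes of Theorem 1, this is an overhead of $K^{1-o(1)}$.

## 6 What this asks of models, and where the results stop

**Let the scales complement each other.** Most of a coarse code in Theorem 2 consists of sums that are useful only together with other views. An objective that scores each view separately gives no credit for this use.

**Let agents jump, and make small views cheap.** The views of Theorem 2 are quadtree squares. Requiring a path from the root, or giving all views one length, raises the overhead from logarithmic to polynomial.

**Limits.** The upper bounds need an encoder that recognizes objects exactly from native pixels and compresses afterwards. They do not apply to an interface that first shrinks the pixels until the objects vanish. The views are very large, and we make no claim that present models learn such codes. The gap of $\log K$ in Theorem 1(d) remains open, as does the optimal cost when $K$ is close to $n$.

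## 7 Conclusion

For the best question-blind encoder, tiling pays for all objects in the image, while zooming pays only for the requested ones, times $\Theta(\log K)$. Coarse-to-fine search lies near the geometric mean of the two. On large images, the choice of who splits, and in which order, changes the cost by almost the full number of kinds.

## Appendix A. Proofs

We use Hoeffding's (1963) inequality. Take a sum of $k$ independent variables, each confined to an interval of length $c$, or of $k$ draws without replacement from numbers in such an interval. It exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/(kc^2))$. The same bound holds for the lower tail.

### A.1 Shared sums: Lemma 1

Put $\lambda=\ln P$, $h=\sqrt{2d\lambda}$ and $\theta=\lceil8\lambda+4\sqrt{h\lambda}\rceil$. For large $C_0$ we have $\theta+1\le h\le d/8$.

Let $D$ be binomial with parameters $d$ and $1/2$. Write $\pi_i=\Pr[D=i]$ and $p(r)=\Pr[D\le r]$. Each of the events $D\ge d/2+h$ and $D\le d/2-h$ has probability at most $P^{-4}$. A random choice therefore gives centres $c_1,\dots,c_P\in U$ whose pairwise Hamming distances are all within $h$ of $d/2$.

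Let $r$ be the least integer with $p(r)\ge1/R$, and let $\mathcal B_s$ be the Hamming ball of radius $r$ about $c_s$. Call a pair $(u,z)$ *good for $s$* if $z\in\mathcal B_s$ and
$$\operatorname{dist}(u,c_{s'})\le\operatorname{dist}(z,c_{s'})+\theta\qquad\text{for all }s'\ne s.$$

*A random pair is usually good.* Fix $s$. Let $D'$ have the law of $D$ conditioned on $D\le r$, coupled so that $D'\le D$. Independently, order the coordinates at random. Obtain $u$ from $c_s$ by flipping the first $D$ coordinates, and $z$ by flipping the first $D'$. Then $u$ is uniform on $U$ and $z$ is uniform on $\mathcal B_s$.

Except with probability $(1+R)P^{-4}$, we have $D-D'\le2h$. Condition on such values of $D$ and $D'$. The coordinates where $u$ and $z$ differ form a uniformly random set of size $D-D'$, and on them $z$ agrees with $c_s$. For $s'\ne s$, each of them contributes $+1$ to $\operatorname{dist}(u,c_{s'})-\operatorname{dist}(z,c_{s'})$ if $c_s$ and $c_{s'}$ agree there, and $-1$ otherwise. The mean of this sum is at most $2h\cdot2h/d=8\lambda$. By Hoeffding's inequality the sum exceeds $\theta$ with probability at most $P^{-4}$. So the pair fails to be good with probability at most $(R+P)P^{-4}\le1/R$.

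*Rounding.* Give each good pair the weight $2^d\Pr[(u,z)]$. The weight at each $u$ is at most $1$. The weight at each $z$ is at most $1/p(r)\le R$. The total is at least $(1-1/R)2^d$. By integrality of maximum flows, at least $(1-1/R)2^d$ points $u$ can be assigned to points $z$ along good pairs, with at most $R$ assigned to each $z$.

Number the points assigned to each $z$ by distinct elements of $[R]$, and let $\phi_s(u)$ be $z$ together with the number of $u$. Let $Z_s$ consist of the unassigned points and the ball of radius $r+\theta$ about $c_s$. Restrict $\phi_s$ to $U\setminus Z_s$.

*Property (i).* Each $\phi_s$ is injective, so a collision has $s\ne s'$. Its common point $z$ lies in $\mathcal B_s$, and $(u',z)$ is good for $s'$. Hence $\operatorname{dist}(u',c_s)\le r+\theta$, and $u'\in Z_s$.

*Property (ii).* For $d/2-2h\le i<d$,
$$\frac{\pi_{i+1}}{\pi_i}=\frac{d-i}{i+1}\le\frac{d+4h}{d-4h}\le e^{16h/d}.$$
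In $p(r+\theta)$, the terms with $i\le d/2-h$ total at most $P^{-4}$. Each other term is at most $e^{16h(\theta+1)/d}\pi_{i-\theta-1}$. Since $p(r-1)<1/R$,
$$\frac{|Z_s|}{2^d}\le\frac1R+P^{-4}+\frac{e^{16h(\theta+1)/d}}R .$$
Finally, $h(\theta+1)/d=O(h^{3/2}\lambda^{1/2}/d)=O\big((\lambda^5/d)^{1/4}\big)$, with absolute constants. ∎

### A.2 The pyramid: Theorem 2 and its corollaries

**Parameters.** Put $F=2^d\ge P$, $\mu=F^5$ and $M=F\mu=4^{3d}$. Let $g$ be the least power of four with $g\ge JKd$. Set
$$\nu=\lceil g/(JK)\rceil,\qquad \omega=1+\log_2g,\qquad w_0=\nu\omega,\qquad w_\ell=M(w_{\ell-1}+10d).$$
Then $g\le\nu JK\le2g$ and $\omega=O(\log K)$. Since $w_0\ge d$, we have $w_\ell\le M^\ell(w_0+20d)\le21M^\ell w_0$.

Level $\ell\in\{0,\dots,J\}$ tiles the image by squares of $gM^\ell$ cells, so a tile above level 0 has $M$ children. This requires $n\ge gM^J=2^{O(dJ)}$. At level $\ell\ge1$ we use Lemma 1 with $R_\ell=\lceil P/\beta^\ell\rceil\le2P/\beta^\ell$.

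**Invariant.** Each level-$\ell$ tile has $P$ numbered *packets* of $w_\ell$ bits. A packet is either unused or *owned* by one kind. At most $(J+1+2\ell)K\le P$ packets are owned. The tile's code determines all its packets and their owners.

**Level 0.** For each kind, list its positions in the tile and cut the list into packets of $\nu$ entries, owned by that kind. An entry has $\omega$ bits, one of which marks padding. At most $g/\nu+K\le(J+1)K$ packets are owned. The code lists the packets and their owners.

**Level $\ell\ge1$: types.** Fix a tile, and let $m_q$ be the number of packets that $q$ owns in its children. Give each child a type in $U=\{0,1\}^d$, and let $m_{q,u}$ count the packets that $q$ owns in children of type $u$. We choose the types so that

- every type has at most $2\mu$ children, and
- $m_{q,u}\le m_q/F+\mu$ for all $q$ and $u$.

Such a choice exists. For independent uniform types, each of these $(K+1)F$ conditions fails with probability at most $\exp(-2\mu^2/(MP^2))\le e^{-2F^2}$, and $(K+1)Fe^{-2F^2}<1$. Take the first valid choice. It depends only on the contents of the tile.

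**Owners.** Let $q$ own
$$p_q=\big\lceil\max_u m_{q,u}/\mu\big\rceil\le m_q/M+2\tag{1}$$
of the tile's packet numbers. Summing (1) over $q$ gives the bound in the invariant.

**Bundles.** List the packets that $q$ owns in children of type $u$, in order of child and packet number. Prefix each with its child's number and a bit that distinguishes it from padding. Cut the list into $p_q$ groups of $\mu$, padding with zeros. If $s$ is the $i$-th packet number owned by $q$, let the *bundle* $W(s,u)$ be the $i$-th group. For unused $s$, let $W(s,u)=0$. Every bundle has $\mu(w_{\ell-1}+6d+1)$ bits.

**Code and packets.** For each address $y\in U\times[R_\ell]$, form the sum
$$\Sigma(y)=\bigoplus_{(s,u):\ u\notin Z_s,\ \phi_s(u)=y}W(s,u).$$
The *header* lists the children's types and the owners of the tile's packets, in at most $2Md$ bits. The tile's code is the header followed by all the sums. Packet $s$ consists of the header, the number $s$, and the sums $\Sigma(\phi_s(u))$ for $u\notin Z_s$. It takes at most
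$$2Md+d+M(w_{\ell-1}+6d+1)\le w_\ell$$
bits, and we pad it to $w_\ell$. The code determines the packets and their owners, so the invariant holds.

The code has at most $R_\ell w_\ell$ bits for $\ell\ge1$, and at most $2Pw_0$ bits for $\ell=0$. Pad it to
$$B_\ell=42PM^\ell w_0/\beta^\ell .$$
The densities $B_\ell/(gM^\ell)$ have ratio exactly $\beta$ and are at most $336\,\omega/\beta^\ell$. The encoder is therefore a pyramid with $\Delta=4/3$.

**The agent.** It first reads every level-$J$ view. Suppose inductively that it knows all packets owned by $q$ in every level-$\ell$ tile, with $\ell\ge1$. For each such packet $s$, it learns the types from the header and reads the views of all children of that tile whose types lie in $Z_s$.

These codes and the header determine $W(s',u')$ for every $s'$ and every $u'\in Z_s$. Now let $u\notin Z_s$. By Lemma 1(i), every term of $\Sigma(\phi_s(u))$ other than $W(s,u)$ is one of these known bundles. Hence the agent obtains $W(s,u)$ for every $u$.

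As $s$ ranges over the tile's packets owned by $q$, these bundles contain every packet that $q$ owns in a child, labelled with that child. If $q$ owns no packet of the tile, it owns none in the children. This completes the inductive step. At level 0 the packets list $Y_q$.

**Cost.** Let $N_\ell$ be the number of level-$\ell$ packets owned by $q$ in the whole image. We have $N_0\le n_q/\nu+n/g$, and (1) gives $N_\ell\le N_{\ell-1}/M+2n/(gM^\ell)$. Therefore
$$M^\ell N_\ell\le\frac{n_q}\nu+\frac{(2J+1)n}g\le\frac{n_q+6n/K}\nu .\tag{2}$$
Each of these packets makes the agent read at most $2\mu|Z_s|\le2\kappa M\beta^\ell/P$ views of length $B_{\ell-1}$. By (2), the reads at level $\ell-1$ cost at most
$$84\,\kappa\beta\,M^\ell N_\ell\,w_0\le84\,\kappa\beta\omega\,(n_q+6n/K).$$
Level $J$ costs at most $336\,\omega n/\beta^J\le336\,\beta\omega n/K$. Summing over the levels proves Theorem 2. ∎

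**Proof of Corollary 1.** (a) Let $\beta$ be the least power of four above $K^{\varepsilon/3}$, so that $J\le3/\varepsilon$. Take $d=\lceil(6C_0/\varepsilon)^4\ln P\rceil$. Since $P\le K^2$, we get $\kappa\le3P^{\varepsilon/6}\le3K^{\varepsilon/3}$ and $dJ=O(\varepsilon^{-5}\log K)$.

(b) Keep $g$, multiply $\nu$ by $\eta$, and add $p$ to $\omega$. A level-0 tile has at most $\eta g\le\nu JK$ items, so the invariant is unchanged. In (2) and in the cost of level $J$, the term $n/K$ becomes $\eta n/K$. ∎

**Proof of Corollary 2.** We may assume $\varepsilon<1$. Take $d$ as in Corollary 1(a) and build only levels 0 and 1, which needs $n\ge gM=K^{O(\varepsilon^{-4})}$. The advice consists of all level-1 codes, at most $336\,\omega n/\beta$ bits. Compute each level-0 code that the agent needs by evaluating $f$ on its $g$ cells. By (2) and $g\le\nu P/4$, this takes at most
$$gN_1\cdot2\kappa M\beta/P\le\kappa\beta(n_q+6n/K)/2$$
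evaluations. ∎

The last bound also shows that, for $\beta=4$ and $\kappa=O(1)$, the level-0 views that the agent reads cover an expected $O(1/K)$ fraction of the random image.

### A.3 Three information inequalities

Entropies are in nats. We regard an agent's coins as a seed independent of the image and the questions, and use the same seed in all runs. Entropies are conditional on the seed. Each argument is applied with the seed and the questions fixed, and then averaged.

We may assume that an agent never reads a view twice, and that it halts on every sequence of codes, consistent or not. For a fixed question and seed, the codes it reads form a prefix-free string, its *transcript*. The entropy of the transcript is therefore at most $C$ on average.

**Lemma 3 (Donsker–Varadhan inequality).** *Let $Y$ and $T$ be finite random variables. For each value $t$, let $\Phi_t\ge0$ satisfy $\mathbb E\,\Phi_t(Y)\le1$. Then $\mathbb E\ln\Phi_T(Y)\le I(Y;T)\le H(T)$.*

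*Proof.* By Jensen's inequality, $\mathbb E\ln\Phi_T(Y)-I(Y;T)\le\ln\sum_{y,t}\Pr[y]\Pr[t]\,\Phi_t(y)\le0$. ∎

**Lemma 4 (Information is shared among the kinds).** *Let $X$ consist of independent cells, each uniform on $[K]$, and let $Y_q$ be the set of cells of kind $q$. For every $T$, $\sum_qI(Y_q;T)\le3I(X;T)$.*

*Proof.* First consider one cell, with posterior law $(p_q)$ given a value of $T$. Let $\mathcal D=\sum_qp_q\ln(Kp_q)$. The divergences of the $K$ indicators from their priors sum to
$$\mathcal D+\sum_q(1-p_q)\ln\frac{1-p_q}{1-1/K}\ \le\ \mathcal D+\frac{\sum_q(p_q-1/K)^2}{1-1/K}\ \le\ \mathcal D+\Big(\sum_q|p_q-1/K|\Big)^2\ \le\ 3\mathcal D.$$
The first step uses $\ln x\le x-1$. The second uses $\|x\|_2^2\le\frac12\|x\|_1^2$ for vectors with sum zero. The third is Pinsker's inequality. Averaging over $T$ proves the claim for one cell.

For several cells, independence and the chain rule give
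$$I(Y_q;T)\le\sum_jI(\mathbf 1[X_j=q];T,X_{<j}),\qquad I(X;T)=\sum_jI(X_j;T,X_{<j}).$$
Apply the one-cell bound to each $j$. ∎

**Proof of Lemma 2.** Put $t=1/(4a)$ and $k=\lceil t\rceil$. Run the algorithm on independent uniform questions $q_1,\dots,q_k$, with the same image and advice. A probe is *fresh* if its cell has not been probed before in any run. A fresh probe in run $i$ is a *hit* if it finds kind $q_i$.

Fix the image and the seed. The event $q_i=X_j$ has probability $1/K$ and is independent of the earlier runs. Hence the expected number of cells of kind $q_i$ probed before run $i$ is at most $(k-1)an/K\le n/(4K)$. Each run therefore has at least $n/(4K)$ hits in expectation.

For a fixed string $\tau$, run the algorithm with advice $\tau$ on an arbitrary image $X$, and set
$$\Phi_\tau(X)=(1+t)^{\#\text{hits}}\exp\big(-t\cdot\#\text{fresh probes}/K\big).$$
With $\tau$ fixed and $X$ uniform, each fresh probe is a hit with conditional probability $1/K$. Since $(1+t/K)e^{-t/K}\le1$, we get $\mathbb E\,\Phi_\tau(X)\le1$. Lemma 3 now gives
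$$H(\sigma)\ge\frac{kn}{4K}\ln(1+t)-\frac{t\,kan}K=\frac{kn}{4K}\big(\ln(1+t)-1\big).$$
If $4ea<1$, this is at least $\frac n{16aK}\ln\frac1{4ea}$. Otherwise the claim is trivial. ∎

### A.4 Pyramids: Theorem 3

(a) The transcript does not depend on $q$. Use it as advice and probe the reported cells. Lemma 2 with $a=2/K$ gives $C\ge\frac n{32}\ln\frac K{8e}$.

For the other parts, let $A(\rho)$ be the expected fraction of cells that lie in some view of density above $\rho$ that the agent reads. Charge each view's length evenly to its cells, and keep only the largest charge on each cell. This gives
$$C\ge n\int_0^\infty A(\rho)\,d\rho .\tag{3}$$

Fix $\rho\ge0$, and take as advice the codes of all views of density at most $\rho$. They total at most $\Delta\rho n$ bits. Simulate the agent, computing every other view it reads by probing the view's cells, and finally probe the reported cells. Lemma 2 gives
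$$\Delta\rho\ge\frac1{16aK}\ln\frac1{4ea}\qquad\text{whenever }a\ge A(\rho)+2/K.\tag{4}$$

(b) Let $\rho_1<\dots<\rho_m$ include all the densities. Put $\rho_0=0$ and $a_i=A(\rho_i)+2/K$. By (4), $a_0\ge1/(4e)$, while $a_m=2/K$. Hence some $i$ has $a_{i-1}/a_i\ge\gamma$, where $\gamma=(K/8e)^{1/m}$.

For this $i$ we have $a_i\le2/\gamma$, so (4) gives $\rho_i=\Omega\big(\log K/(\Delta a_iK)\big)$. Also $a_{i-1}\ge2\gamma/K$, so $A(\rho_{i-1})\ge a_{i-1}/2$. Every view of density above $\rho_{i-1}$ has density at least $\rho_i$. Thus
$$C\ge n\rho_iA(\rho_{i-1})=\Omega\big(\gamma\,n\log K/(\Delta K)\big).$$

(c) For $a\in[4/K,K^{-1/2}]$, put $\rho=\ln K/(64\Delta aK)$. For large $K$ we have $\ln\frac1{4ea}>\frac14\ln K$, so the inequality in (4) fails. Therefore
$$A(\rho)>a-\frac2K\ge\frac a2=\frac{\ln K}{128\Delta K\rho}.$$
These values of $\rho$ fill an interval whose endpoints have ratio $\sqrt K/4$. By (3),
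$$C\ge\frac{n\ln K\,\ln(\sqrt K/4)}{128\Delta K}.\qquad∎$$

### A.5 Tree search and fixed grids: Theorem 4 and Proposition 1

For sets of cells $G$ and $Y$, put $\Lambda_G(Y)=2^{|Y\cap G|}e^{-|G|/K}$. This function is multiplicative over disjoint sets $G$. Let $Q_0$ be the law of a set that contains each cell independently with probability $1/K$; we use the same symbol for its marginal on a region. For fixed $G$, the mean of $\Lambda_G$ under $Q_0$ is at most $1$.

If a random set $G$ contains the report of a successful agent and $\mathbb E|G|\le n/4$, then
$$\mathbb E\ln\Lambda_G(Y_q)\ge\Big(\frac{\ln2}2-\frac14\Big)\frac nK\ge\frac n{11K}.\tag{5}$$

**Proof of Theorem 4.**

*Step 1: cut the forest.* Run the agent on four independent uniform *pilot* questions. Let $\sigma$ consist of their transcripts, so that $H(\sigma)\le4C$ on average. Let $\mathcal H$ be the set of views they read. It is determined by $\sigma$ and closed under taking parents.

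Consider the views outside $\mathcal H$ that are roots or have their parent in $\mathcal H$. Their regions are disjoint. Call these regions *parts*, and let the remaining cells form one more part. Every view outside $\mathcal H$ lies in a single part. A run *enters* a part when it reads such a view in it.

The views that contain a given cell form a path from a root, and each run reads a prefix of this path. A run that enters the cell's part reads a strictly longer prefix than all four pilots. For a new uniform question, this has probability at most $1/5$ by symmetry.

Now run $k=\lfloor\sqrt K\rfloor$ further independent questions $q_1,\dots,q_k$. Let $G_i$ consist of the parts entered and the cells reported in run $i$. Then $\mathbb E|G_i|\le n/5+2n/K\le n/4$, so (5) applies to each run.

*Step 2: define a bet.* Fix a value $\tau$ of $\sigma$, and let $X$ be uniform, without conditioning on $\sigma=\tau$. Simulate the $k$ runs, answering views in $\mathcal H$ from $\tau$ and all other views from $X$.

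In run $i$, also reveal the set $Y_{q_i}\cap V$ for every part $V$, without showing it to the agent. Do so just before the run first enters $V$, or at the end of the run if it never does. In either case, $G_i\cap V$ is determined before the set is revealed.

Every observation of $X$ in this process is a function of one part, chosen on the basis of earlier observations. Given the history, $X$ is therefore uniform on a product set $\prod_V\Omega_V$, and an observation of one part changes only its own factor. Let $Q_{i,V}$ be the conditional law of $Y_{q_i}\cap V$ at the start of run $i$. This is still its conditional law when it is revealed, since it is the first observation of $V$ in that run.

When a set $y=Y_{q_i}\cap V$ is revealed, multiply a running product by
$$\Lambda_{G_i\cap V}(y)\,\frac{Q_0(y)}{Q_{i,V}(y)}.$$
This factor has conditional mean at most $\sum_y\Lambda_{G_i\cap V}(y)Q_0(y)\le1$. So the final product $\Phi_\tau(X)$ has mean at most $1$.

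For $\tau=\sigma(X)$, the simulated runs are the true runs. Put $Q_i=\prod_VQ_{i,V}$. Lemma 3 and (5) give
$$4C\ge\mathbb E\ln\Phi_\sigma(X)\ge\frac{kn}{11K}-\sum_{i=1}^k\mathbb E\ln\frac{Q_i(Y_{q_i})}{Q_0(Y_{q_i})}.\tag{6}$$

*Step 3: bound the correction.* Let $T_i$ consist of $\sigma$ together with the transcripts and true answers of the runs before $i$. For fixed questions and seed, $T_i$ determines the law $Q_i$. By Lemma 3, the $i$-th correction term in (6) is at most $I(Y_{q_i};T_i)$.

The variable $T_i$ does not depend on $q_i$. Averaging over $q_i$ with Lemma 4 bounds the term by $3H(T_i)/K$. An answer has entropy at most $n\ln(eK)/K$, so on average
$$H(T_i)\le(k+3)C+kn\ln(eK)/K.$$
Substitute this in (6). Since $k^2\le K$ and $3k(k+3)/K\le4$ for large $K$,
$$\frac{kn}{11K}\le8C+\frac{3n\ln(eK)}K .$$
For large $K$ this gives $C\ge n/(100\sqrt K)$. ∎

**Proof of Proposition 1.** Let every view have length $B$, and put $D=1+\log_4n$. Let $g$ be the least power of four with $g\ge40BD$, or $n$ if that is smaller. Then $g\le160BD$. Partition the image into quadtree squares $V$ of $g$ cells. The strict ancestors of such a square have total length at most $g/40$; if $g=n$, there are none.

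A run *enters* $V$ if it reads a view contained in $V$. Let $G$ consist of the entered squares and the reported cells. Let $T_V$ consist of the cells outside $V$ and the codes of the strict ancestors of $V$. Then $I(X_V;T_V)\le g/40$.

The question, the seed and $T_V$ determine the run until it enters $V$, so they determine $G\cap V$. Lemmas 3 and 4 give
$$\mathbb E\ln\Lambda_{G\cap V}(Y_q\cap V)\le\frac{3g}{40K}.$$
The sum over all $V$ is at most $3n/(40K)<n/(11K)$. By (5), $\mathbb E|G|>n/4$, so the entered squares cover at least $n/5$ cells in expectation. Each entered square costs at least one view. Hence $C\ge Bn/(5g)\ge n/(800D)$. ∎

### A.6 The price of finding a kind: Theorem 1

The lower bounds are Theorems 3 and 4. For (a), and for (b) with $m=1$, one tiling that lists every cell costs $O(n\log K)$.

For the other upper bounds, apply Theorem 2 with $d=\lceil\ln^5P\rceil$. Then $\kappa=O(1)$, the threshold on $n$ is $\exp(O(\ln^6K))$, and $\mathbb E\,n_q=n/K$. The overhead is therefore $O(\beta J)$.

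- For (b), let $\beta$ be the least power of four above $K^{1/m}$. Then $J=m-1$ for large $K$, and the overhead is $O(K^{1/m})$.
- For (c), take $\beta=4$, which gives $O(\log K)$.
- For (d), use the case $m=2$. That agent reads all level-1 views before any of their children, so it is coarse-to-fine. ∎
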